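# A Sharp Threshold for Reconstructing Random Vertex-Series-Parallel Orders from a Few Linear Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Vertex-series-parallel partial orders (VSPs) model social hierarchies that are observed through ranked lists. Jiang, Nicholls and Lee (2023) gave a prior for VSPs, in which each operation is a series operation with probability $q$, and summarised the posterior by a consensus order. We determine when this summary is correct for a large hierarchy and a fixed number of lists. Let a VSP on $n$ actors be drawn from their prior with $0<q<1$, and let the data be $N$ complete, noise-free lists. As $n\to\infty$, the expected fraction of pairs that the consensus order gets wrong tends to zero if and only if $N(2q-1)\ge 1$. No estimator does better. Two lists therefore suffice when $q\ge 3/4$, although they put almost every incomparable pair in the same order. When $q<1/2$, even $o(\log n)$ lists are too few. The proof constructs a scaling limit for the disagreements between lists and shows that the hierarchy can be read from it.

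## 1 Introduction

Ranked lists carry information about the hierarchy that constrains them. In partial order models each list is a random linear extension (LE) of an unknown order on $n$ actors. Mannila and Meek (2000) fitted VSPs to such data by greedy search. Jiang et al. (2023) gave a marginally consistent prior and Bayesian inference for VSPs. Related work treats general partial orders (Nicholls et al., 2022; Li et al., 2026).

How many lists does reconstruction need? The guarantees we know of let the number $N$ of lists grow. For noise-free data the maximum likelihood partial order is the intersection of the lists, which converges to the truth as $N\to\infty$ with $n$ fixed (Beerenwinkel et al., 2007; Jiang and Nicholls, 2024). For the related class of riffle-independent models, Huang and Guestrin (2012) recover a split exactly, under separation assumptions, from polynomially many lists in $n$. In applications actors can far outnumber lists. One data set in Jiang et al. (2023) has 181 actors and 27 lists, and their evidence on accuracy comes from simulation.

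There is reason to expect failure when $N$ is fixed. Two large unrelated groups interleave in nearly the same way in every LE, so most incomparable pairs are never seen in both orders. For a random VSP we find that this need not matter. Actors who are close in the decomposition tree move together from list to list. Movements of only about $\sqrt n$ places can reveal almost every relation.

**Contributions.** We work with the prior of Jiang et al. (2023) and complete, noise-free lists. For $1/2<q<1$, the smallest number of lists that recovers all but $o(n^2)$ relations is exactly $\lceil 1/(2q-1)\rceil$ (Theorem 1). For $0<q\le 1/2$ no fixed number is enough, and Theorem 2 gives growing lower bounds. To our knowledge, Theorem 1 is the first consistency result in this model with $N$ fixed.

Several of our tools come from elsewhere. The limit of the prior is the marked Brownian tree behind Brownian separable permutons (Bassino et al., 2018; Maazoun, 2020), which Borga et al. (2023) study through tagged fragments. Our picture of it resembles the Mondrian process (Roy and Teh, 2008). Our singularity proof uses the size-biased random walk familiar from multiplicative cascades (Kahane and Peyrière, 1976). The main new step is to recover the tree from the limiting distribution of rank differences.

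### 1.1 Background

A binary decomposition tree (BDT) has leaves labelled by $[n]$ and internal nodes of type $S$ or $P$. Each $S$-node has an upper child. The tree defines a VSP $v$ in which $i\succ j$ when the most recent common ancestor of $i$ and $j$ is an $S$-node with $i$ under its upper child.

The prior can be generated as follows. Take a uniform plane binary tree with $n$ leaves. Give each internal node type $S$ independently with probability $q$, with the left child upper. Call the result the *shape* $\Theta$. Then attach an independent uniform labelling $\lambda$ to the leaves.

A uniform LE is built from the leaves upwards. At an $S$-node the two child lists are concatenated. At a $P$-node they are merged by an independent uniform shuffle. The number $e(v)$ of LEs therefore satisfies
$$
\frac{e(v)}{n!}=\prod_{S\text{-nodes}}\binom{m}{a}^{-1},\tag{1}
$$
where $m$ and $a$ count the leaves under the node and under its upper child.

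The data $r=(r_1,\dots,r_N)$ are independent uniform LEs of $v$, with $r_j(i)$ the rank of actor $i$ in list $j$. This is the queue-jumping model of Jiang et al. (2023) with error probability $p=0$ and all actors present. Throughout, $q\in(0,1)$ is fixed.

## 2 Reconstruction Threshold

**Definition 1 (Risk).** The *loss* of an estimated relation is the fraction of ordered pairs $(i,j)$, $i\ne j$, for which it misreports whether $i\succ j$. The *risk* $R(n,N)$ is the smallest expected loss of any estimator.

The minimum is attained by the consensus order $V^{con}(1/2)$, which reports $i\succ j$ when the posterior probability exceeds $1/2$. A posterior sample has expected loss between $R$ and $2R$. So $R\to0$ also means that the posterior concentrates near the true VSP.

Our estimator uses the rescaled ranks
$$
\Phi_n(i)=\left(\frac{r_1(i)}{n},\ \frac{r_2(i)-r_1(i)}{\sqrt n},\dots,\frac{r_N(i)-r_1(i)}{\sqrt n}\right).
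$$

**Theorem 1.** *In the model of Section 1.1, with $q\in(0,1)$ and $N\ge1$ fixed,*
$$
\lim_{n\to\infty}R(n,N)=0\quad\Longleftrightarrow\quad N(2q-1)\ge1 .
$$
*When this holds, for each $\epsilon>0$ there are an integer $k$ and a continuous function $f$, neither depending on $n$, with the following property. Choose further actors $i_3,\dots,i_k$ at random, and report $i\succ j$ when $f(\Phi_n(i),\Phi_n(j),\Phi_n(i_3),\dots,\Phi_n(i_k))>1/2$. The expected loss of this rule is at most $\epsilon$ for all large $n$.*

**Theorem 2.** *In the same model, $R(n,N_n)$ does not tend to zero if $q<1/2$ and $N_n=o(\log n)$, or if $q=1/2$ and $N_n=o(\sqrt{\log n})$.*

A heuristic explains the threshold. A typical subtree holding a fraction $m$ of the actors spans a fraction $m^q$ of each list. Its rescaled rank differences spread over a distance $m^{q-1/2}$. Its image under $\Phi_n$ thus has volume about $m^{q+(N-1)(q-1/2)}$. The $1/m$ subtrees of this size have room to stay apart when that exponent is at least one, that is, when $N(2q-1)\ge1$.

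We prove sufficiency in Section 4, and necessity and Theorem 2 in Section 5. The propositions used there are proved in the Appendices.

## 3 The VSP Prior as a Random Slicing

**Definition 2 (Slicing).** Let $\nu(dx)=x^{-3/2}(1-x)^{-3/2}dx$ on $(0,1)$. Start at time $u=0$ from the unit square. Each rectangle is cut, independently, at relative position $x$ at rate $\nu(dx)$. A cut is vertical with probability $q$ and otherwise horizontal.

The total rate is infinite, but $\int x(1-x)\nu(dx)<\infty$. The process is therefore defined by a conservative homogeneous fragmentation of $\mathbb N$ with marked splits, in which each integer chooses its side of a cut by tossing an $x$-coin. We use three standard properties of that construction (Bertoin, 2006, Ch. 3).

* **Lineages.** Let $Q_i(u)$ be the rectangle holding $i$. Its cuts form a Poisson process in which the fraction $x$ kept has intensity $2x\nu(dx)$. The direction and the side kept are independent marks, and all four kinds of cut are dense in time. The edges of $Q_i(u)$ are monotone, right-continuous, pure-jump functions of $u$. If $\ell(u)$ is the width and $\rho(u)$ the height, then $-\log\ell$ and $-\log\rho$ are independent subordinators with means $q\chi u$ and $(1-q)\chi u$, where $0<\chi<\infty$.
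* **Branching.** After a fixed time the rectangles evolve as independent rescaled copies of the process. The rectangle $Q_i(\tau)$ also starts afresh at a stopping time $\tau$ of finitely many lineages, including that of $i$.
* **Sampling.** $Q_i(u)$ shrinks to a point $X_i=(t_i,y_i)$. Given the slicing, these points are independent and uniform on the square.

Put $i\succ j$ when the cut separating $X_i$ from $X_j$ is vertical with $X_i$ on its left. A set of $k$ actors splits into specified parts of sizes $j$ and $k-j$ at rate $2\,\mathrm B(j-\frac12,k-j-\frac12)$. For given $k$ this is proportional to $(2j-3)!!\,(2k-2j-3)!!$. The tree on $[n]$ is therefore uniform (Aldous, 1996), and the order on $[n]$ has the VSP prior.

From now on, a *rectangle* is any $Q_i(u)$ or left limit $Q_i(u-)$. A *block* is a rectangle $Q_i(u)$ with $u$ positive and rational. There are countably many blocks. Two rectangles are nested or have disjoint interiors, in which case we call them disjoint.

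We identify a cut $w$ with the rectangle it divides into two *parts*. It has horizontal *extent* $[a_w,b_w]$, width $\ell_w$ and height $\rho_w$. A vertical cut has *position* $c_w\in(a_w,b_w)$.

## 4 Scaling Limit of the Observation Model

In this section and in Appendices B and C, $q>1/2$ and $d=N-1\ge1$. Give each horizontal cut $w$ independent standard Brownian bridges $B_w^1,\dots,B_w^N$, and set $W_w=(B_w^j-B_w^1)_{j=2}^N$. For a point $X=(t,y)$ define
$$
Z(X)=\sum_{\substack{w\ni X\\ \text{horizontal}}}\pm\sqrt{\ell_w\left(\frac1{\rho'_w}-\frac1{\rho_w}\right)}\;W_w\!\left(\frac{t-a_w}{\ell_w}\right).\tag{2}
$$
Here $\rho_w'$ is the height of the part containing $X$, and the two parts have opposite signs.

Let $V(u)$ be the sum of the squared coefficients in (2) over cuts after time $u$. Cuts in $(k,k+1]$ contribute at most $\ell(k)/\rho(k+1)$. This decays exponentially by the strong law, since $q>1/2$. Hence $V(0)<\infty$, and (2) converges almost surely for almost every $X$.

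Put $\Phi(X)=(t,Z(X))$. Let $\mu$ be the random measure on $[0,1]\times\mathbb R^d$ obtained by pushing area forward under $\Phi$. Let $\mu_Q$ be the contribution of a rectangle $Q$. Its $t$-marginal is $\rho_Q$ times Lebesgue measure on the extent of $Q$.

**Proposition 1 (Convergence).** *For each $k$, the vector $(\mathbb 1_{1\succ2},\Phi_n(1),\dots,\Phi_n(k))$ converges in distribution to $(\mathbb 1_{1\succ2},\Phi(X_1),\dots,\Phi(X_k))$.*

**Proposition 2 (Identification).** *On an event of probability one, $\mu$ determines the collection of pairs $(c_w,\mu_w)$ over all vertical cuts $w$.*

**Proposition 3 (Separation).** *If $N(2q-1)\ge1$ then almost surely $\mu_w$ and $\mu-\mu_w$ are mutually singular for every cut $w$.*

**Proof (Theorem 1, sufficiency).** The condition implies $q>1/2$ and $N\ge2$. By Proposition 3 and Besicovitch's differentiation theorem, almost surely
$$
\mathbb 1_{X_i\in w}=\lim_{\delta\to0}\frac{\mu_w(B(\Phi(X_i),\delta))}{\mu(B(\Phi(X_i),\delta))}\qquad\text{for all }i,w,
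$$
where $B(\cdot,\delta)$ is a ball. Also $1\succ2$ exactly when some vertical cut $w$ contains $X_1$ and $X_2$ and has $t_1<c_w<t_2$. By Proposition 2, the triple $(\mu,\Phi(X_1),\Phi(X_2))$ determines $\mathbb 1_{1\succ2}$ on an event of probability one. Two conditionally independent copies of the indicator given this triple must then agree, so the indicator is almost surely a measurable function of the triple.

Now $\mu$ is the almost sure limit of the empirical measures of the $\Phi(X_i)$. By martingale convergence and $L^1$ approximation, there are $k$ and a continuous $f$ with values in $[0,1]$ such that
$$
E\big|f(\Phi(X_1),\dots,\Phi(X_k))-\mathbb 1_{1\succ2}\big|<\epsilon/2 .
$$
By Proposition 1 the same holds with $\Phi_n(i)$ in place of $\Phi(X_i)$ for large $n$. Rounding $f$ at most doubles the error. Exchangeability extends the bound to all pairs. ∎

**Corollary 1.** *Fix $N\ge2$.*

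*(a) For $q>1/2$, the expected loss of the intersection of the lists tends to $(1-q)/2$. It reports almost every incomparable pair as ordered.*

*(b) If $q$ is unknown and drawn from a prior on $[\frac12+\frac1{2N},1)$, the Bayes risk still tends to zero.*

*(c) If $N(2q-1)\ge1$, the rule constructed above keeps its guarantee when the lists are altered so that all but $o(n)$ actors move by $o(\sqrt n)$ places.*

**Proof (Corollary 1).** By Proposition 1, the lists all order actors 1 and 2 alike with probability tending to one. So the intersection reports $1\succ2$ with probability tending to $1/2$. It always does so when $1\succ2$, which has probability $q/2$. This gives (a). The reconstruction in Appendix B never uses the value of $q$, so the proof above applies under the mixture law, giving (b). The alterations in (c) change $\Phi_n$ at randomly chosen actors by $o_P(1)$. ∎

## 5 Entropy of the VSP Posterior

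For the converse we show that the lists leave much of the labelling undetermined, even when the shape is revealed. Let $\mathcal E(n,N)=H(\lambda\mid\Theta,r)$, where $H$ is Shannon entropy.

**Proposition 4 (Residual entropy).** *There is $C=C(q)$ such that, for $n\ge3$ and $N\ge1$,*
$$
\frac{\mathcal E(n,N)}n\ge
\begin{cases}
\frac12\,[1-N(2q-1)]\log n-CN\sqrt{\log n},& q\ge1/2,\\[2pt]
(1-q)\log n-CN-\log\log n,& q<1/2 .
\end{cases}
$$

**Proposition 5 (Reconstruction removes entropy).** *If $N_n$ is non-decreasing and $R(n,N_n)\to0$, then $\mathcal E(n,N_n)=o(n\log n)$.*

**Proof (Theorem 1, necessity, and Theorem 2).** Extra lists cannot increase the risk, so we may replace $N_n$ by its running maximum. This preserves the growth conditions of Theorem 2. Under those conditions, and for fixed $N$ with $N(2q-1)<1$, Proposition 4 gives $\liminf\mathcal E(n,N_n)/(n\log n)>0$. Proposition 5 then rules out $R\to0$. ∎

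## 6 Discussion and Conclusion

VSPs were adopted because their LEs are easy to count. Theorem 1 and Corollary 1 show that the model also has a large statistical benefit when it is correct. With $q\ge3/4$ and two lists, the VSP posterior finds almost every incomparability, while the maximum likelihood partial order misses almost all of them. The parameter $q$, introduced to control depth, also fixes the number of lists required.

The results have limits. They are asymptotic averages over the prior, with no rate of convergence, and the function $f$ is obtained non-constructively. Below the threshold we prove $\limsup R>0$, but do not determine the limiting risk. Incomplete lists and queue-jumping with fixed $p>0$ are not covered, so the theorems do not apply directly to the data of Jiang et al. (2023). Extending the threshold to those settings, and finding upper bounds to match Theorem 2, are natural next steps.

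---

## Appendix A: Proof of Proposition 1

### A.1 Ranks along a path

This subsection holds for all $q\in(0,1)$. Follow actor 1 from the root of the BDT to its leaf, through subtrees of sizes $n=s_0>\dots>s_J=1$. Let $I_k=1$ if step $k$, from $s_{k-1}$ to $s_k$, leaves an $S$-node, and $I_k=0$ otherwise. Given the sizes, the $I_k$ are independent Bernoulli$(q)$. Put
$$
\Delta_k=\log\frac{s_{k-1}}{s_k},\qquad L_k=\log\frac n{s_k},\qquad M_k=\sum_{j\le k}(I_j-q)\Delta_j,
$$
$$
\ell_k=\prod_{j\le k,\ I_j=1}\frac{s_j}{s_{j-1}},\qquad \rho_k=\prod_{j\le k,\ I_j=0}\frac{s_j}{s_{j-1}},\qquad \kappa_k=\prod_{j\le k,\ I_j=0}\frac{s_{j-1}+1}{s_j+1}\le\frac1{\rho_k}.
$$
Then $s_k=n\ell_k\rho_k$. The quantity $\varphi_k=n^2\ell_k^2/s_k$ satisfies
$$
\log\frac{\varphi_k}n=(1-2q)L_k-2M_k,\qquad \log\frac{\varphi_k}{\varphi_J}=(2q-1)\log s_k+2(M_J-M_k).\tag{A.1}
$$

Condition on the labelled tree. Let $r^{(k)}$ be the rank of actor 1, in one list, among the $s_k$ actors of its subtree. When $a$ items are shuffled into $m$ places, the place of the $j$th has mean $j(m+1)/(a+1)$ and variance
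$$
\frac{j(a+1-j)(m+1)(m-a)}{(a+1)^2(a+2)}\le\frac{m(m-a)}a .
$$
At a $P$-step, $D_k=r^{(k-1)}-r^{(k)}(s_{k-1}+1)/(s_k+1)$ thus has mean zero given the shuffles below it. An $S$-step adds a constant to the rank. We obtain the orthogonal decomposition
$$
r^{(0)}-Er^{(0)}=\sum_{I_k=0}\kappa_{k-1}D_k,\qquad
\operatorname{Var}(\kappa_{k-1}D_k)\le n\ell_k\Big(\frac1{\rho_k}-\frac1{\rho_{k-1}}\Big)=\varphi_k(1-e^{-\Delta_k}).\tag{A.2}
$$

Let *band* $b$ be the set of steps with $b\le L_k<b+1$, for $b=0,1,\dots$. Apart from the first, the steps in a band have total $\Delta$ below one. So band $b$ contributes variance at most $\sigma_b^2:=2\max_{k\in\text{band }b}\varphi_k$, taken as zero for an empty band. Put $\sigma^2=\sum_b\sigma_b^2$. Then $\sigma^2\ge\operatorname{Var}r^{(0)}$ and $1\le n\ell_J\le\sigma\le n\sqrt{2+2\log n}$.

**Lemma A.1.** *Uniformly in $n\ge2$:*

*(a) For $1\le x<n$, the step with $s_{k-1}>x\ge s_k$ has $P(\Delta_k>2z)\le Ce^{-z/2}$.*

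*(b) If $q>1/2$ then $\sigma^2/n$ is tight, and $n^{-1}\sum_{b\ge B}\sigma_b^2\to0$ in probability as $B\to\infty$.*

*(c) $E\log(n\ell_J)=(1-q)\log n$. Also $E\log(\sigma/(n\ell_J))$ is at most $(q-\frac12)\log n+C\sqrt{\log n}$ if $q\ge1/2$, and at most $C$ if $q<1/2$.*

**Proof.** Write $\mathcal C_s\asymp4^s(s+1)^{-3/2}$ for the Catalan numbers. The path visits size $s$ with probability
$$
\frac sn\,\frac{(n-s+1)\,\mathcal C_{n-s}\,\mathcal C_{s-1}}{\mathcal C_{n-1}}\le C\sqrt{\frac n{s(n-s+1)}} .
$$
From $s$ it moves to $j$ with probability $2(j/s)\mathcal C_{j-1}\mathcal C_{s-j-1}/\mathcal C_{s-1}$, which is at most $C/(s\sqrt j)$ for $j\le s/2$. Summing, for $A\ge2A'$ some step goes from above $A$ to at most $A'$ with probability at most $C\sqrt{A'/A}$. Take $(A,A')=(xe^z,x)$ and $(x,xe^{-z})$, with $z\ge1$, to get (a).

By (a), the sums $Y_b=\sum_{k\in\text{band }b}\Delta_k^2$ have uniformly bounded second moments. Doob's inequality gives $E\max_kM_k^2\le C\log n$. Next put
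$$
K=\max_k\frac{|M_k|}{(1+L_k)^{3/4}},\qquad K'=\max_k\frac{|M_J-M_k|}{(1+\log s_k)^{3/4}} .
$$
By Abel summation, $K$ is at most twice the largest absolute partial sum of the terms $(I_j-q)\Delta_j(1+L_j)^{-3/4}$. Doob's $L^4$ inequality, applied given the sizes, yields
$$
EK^4\le C\,E\Big(\sum_bY_b(1+b)^{-3/2}\Big)^2\le C .
$$
The same argument run from the leaf, with weights $(1+\log s_j)^{-3/4}$, gives $EK'^4\le C$.

For $q>1/2$, (A.1) gives $\sigma_b^2/n\le2\exp\{(1-2q)b+2K(2+b)^{3/4}\}$, which proves (b).

The first claim of (c) holds because $EM_J=0$. For $q\ge1/2$, use $\sigma^2/\varphi_J\le2(1+\log n)\,n^{2q-1}\exp(4\max_k|M_k|)$. For $q<1/2$, (A.1) and Young's inequality give
$$
\log(\varphi_k/\varphi_J)\le-(\tfrac12-q)\log s_k+C+CK'^4 .
$$
Summing a geometric series over the bands gives $\log(\sigma^2/\varphi_J)\le C+CK'^4$. ∎

### A.2 Passing to the limit

**Proof (Proposition 1).** Build all the trees from one slicing, and condition on it and on the $X_i$. Each cut $w$ is a node of the tree for large $n$. Write $\ell_w^{(n)},\rho_w^{(n)},\kappa_w^{(n)}$ for the products of Section A.1 at that node.

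Each factor in these products converges by the strong law. The factors of $\ell_w^{(n)}$ and $\rho_w^{(n)}$ are at most one, so their upper limits are at most $\ell_w$ and $\rho_w$. Their product tends to the area $\ell_w\rho_w$, so both converge. Likewise $\liminf\kappa_w^{(n)}\ge1/\rho_w$, and $\kappa_w^{(n)}\le1/\rho_w^{(n)}$ gives convergence.

The mean rank of $i$ is at least the sum of $\kappa_w^{(n)}$ times the size of the upper child, over vertical cuts $w$ that put $X_i$ on their right. By Fatou's lemma, $\liminf Er_j(i)/n\ge t_i$. Reversing the order gives the matching upper bound. With Lemma A.1(b), $r_j(i)/n\to t_i$ in probability. The same argument inside a part of a horizontal cut $w$ shows that the relative rank of $i$ there tends to $\theta_i=(t_i-a_w)/\ell_w$.

Consider one shuffle at $w$. It involves $m\sim n\ell_w\rho_w$ actors, of whom $a\sim xm$ are in one part. Let $A(l)$ count that part's actors among the first $l$ places. The functional central limit theorem for sampling without replacement (Billingsley, 1968, Thm. 24.1) says that
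$$
\frac{la/m-A(l)}{\sqrt{mx(1-x)}},\qquad l=\lfloor\theta m\rfloor,
$$
converges weakly, as a process in $\theta$, to a Brownian bridge $B$. Take $l$ to be the place of actor $i$, so that $A(l)$ is its rank in its part. The corresponding term of (A.2), divided by $\sqrt n$, tends to
$$
\sqrt{\frac{\ell_w(1-x)}{x\rho_w}}\;B(\theta_i).
$$
This is the coefficient in (2). For the other part, replace $x$ by $1-x$ and $B$ by $-B$. Shuffles are independent across cuts and lists, so any finite set of terms converges jointly. The mean ranks cancel in $r_j-r_1$.

It remains to truncate. By Lemma A.1(b), choose $B$ so that bands $b\ge B$ contribute variance at most $\epsilon n$, outside an event of unconditional probability $\epsilon$. Choose a cut $w^*$ on the lineage with area below $e^{-B}$. For large $n$ every step from $w^*$ onwards lies in those bands.

For earlier steps, the variance bounds in (A.2), divided by $n$, are at most the increments of $1/\rho^{(n)}$. These converge term by term, and their sum $1/\rho_{w^*}^{(n)}-1$ converges to the sum of the limits. Outside a fixed finite set of cuts they therefore total at most $\epsilon$ for large $n$. The series (2) can be truncated in the same way. Letting $\epsilon\to0$ completes the proof. ∎

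## Appendix B: Proof of Proposition 2

Near a vertical cut, the measure $\mu_w$ narrows to a point. We use these points to find the cuts. Let $T_\epsilon(Q)$ be the closure of the set of positions of vertical cuts of height at least $\epsilon$ made inside $Q$. Write $T_\epsilon$ when $Q$ is the whole square. For $0<t<1$ put
$$
g(t)=\lim_{\delta\to0}\ \sup\{\rho_w:\ w\text{ vertical},\ |c_w-t|<\delta\}.
$$
Part I shows that $g$ determines the vertical cuts and their nesting. Part II recovers $g$, and then each $\mu_w$, from $\mu$. Statements about realisations hold almost surely.

We twice use the following fact. Let $Y$ be a subordinator with infinite Lévy measure, so that its Laplace exponent $\psi$ is unbounded. Then
$$
P(Y(u)\le c)\le\inf_{s>0}e^{sc-u\psi(s)}\quad\text{decays faster than any exponential in }u.\tag{B.1}
$$

### B.1 Part I: Geometry of the slicing

**Lemma B.1.** *$T_\epsilon$ has upper box dimension at most $1/2$. In particular it is Lebesgue-null.*

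**Proof.** Follow a uniform point $(t,y)$ until the first time $\tau$ at which its height is below $\epsilon$. No cut of height at least $\epsilon$ passes through the interior of $Q(\tau)$. So if the point is within horizontal distance $h$ of such a cut, then $t$ is within $h$ of an end of $Q(\tau)$. The point is conditionally uniform in $Q(\tau)$. Hence the $h$-neighbourhood $T_\epsilon^h$ in $[0,1]$ satisfies
$$
\epsilon\,E|T_\epsilon^h|\le E\min\{1,2h/\ell(\tau)\}\le(2h)^\theta E\,\ell(\tau)^{-\theta}.
$$
For $0<\theta<1/2$ we have $E\ell(u)^{-\theta}=e^{cu}$, with $c=2q\int(x^{-\theta}-1)x\,\nu(dx)<\infty$. The time $\tau$ is independent of $\ell$, and has all exponential moments by (B.1). Thus $E|T_\epsilon^h|=O(h^\theta)$. Apply Borel–Cantelli along dyadic $h$. ∎

**Lemma B.2 (General position).** *For every vertical cut $w$ and $\epsilon>0$:*

*(a) If $Q'$ was cut off horizontally from the lineage leading to $w$, then $a_w,c_w,b_w\notin T_\epsilon(Q')$.*

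*(b) The only rectangles of height $\rho_w$ are $w$ and its two parts.*

*(c) No rectangle inside $w$ has the same extent as a rectangle on the lineage of a point $X_j\notin w$.*

*(d) For disjoint blocks $Q,Q'$, the set $T_\epsilon(Q)\cap T_\epsilon(Q')$ meets $O(h^{-1/5})$ dyadic intervals of length $h$.*

**Proof.** Fix $i$ and rationals $u_0<u$. Condition on the past up to $u_0$, on the evolution outside $Q_i(u_0)$, and on the rescaled evolution inside $Q_i(u)$, including the lineage of $i$. We claim that the left end, width and height $(a,\ell,\rho)$ of $Q_i(u)$ then have a joint density.

For small $\delta$, with probability close to one, the interval $(u_0,u]$ contains a keep-left cut, a keep-right cut and a horizontal cut that each keep a fraction below $1-\delta$. Condition on everything but the fractions $x_1,x_2,x_3$ of the first such cut of each kind. These have a joint density. The height is proportional to $x_3$ and the width to $x_1x_2$. The left end is a polynomial in $x_1,x_2$ with $\partial_1a\ge0$ and $\partial_2a<0$. So $\partial_1a\,\partial_2\ell-\partial_2a\,\partial_1\ell>0$, which proves the claim.

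For each statement, choose $u_0$ after the two lineages concerned have separated. Choose $u$ before $w$ is cut, or with $Q=Q_i(u)$ in (d). Countably many choices cover all cases.

(a) Given also $\ell$, each of the three points has a density, and $T_\epsilon(Q')$ is a fixed null set.

(b) Heights decrease strictly in time along lineages through $w$. The heights on any other lineage form a null set, since they lie in the closed range of a monotone pure-jump function, and $\rho_w$ has a density.

(c) Along a lineage the left end is a 1-Lipschitz function of the width, and the widths form a null set. Given $\ell$, the values of $a$ that make two extents coincide thus lie in a Lipschitz image of a null set.

(d) Given $\ell$ and $\rho$, changing $a$ translates $T_\epsilon(Q)$. Both sets are covered by $O(h^{-0.55})$ intervals of length $h$. The number of dyadic intervals meeting both therefore has integral $O(h^{-0.1})$ over $a$. By Borel–Cantelli it is $O(h^{-0.2})$ for almost every $a$. ∎

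Call $y\in(0,1)$ *generic* if no rectangle has a horizontal edge at ordinate $y$. Almost every $y$ is generic, because there are countably many lineages and their edges are pure-jump. A rectangle *surrounds* the points of its interior. For $0<t<1$ and generic $y$, let $\rho^*(t,y)$ be the infimum of the heights of the blocks surrounding $(t,y)$.

**Lemma B.3.** *Suppose $\rho^*=\rho^*(t,y)>0$. The vertical cuts surrounding $(t,y)$ satisfy one of the following.*

*(i) One of them has position $t$ and height $\rho^*$.*

*(ii) Cuts of height above $\rho^*$ accumulate at $t$ from both sides.*

*(iii) Such cuts accumulate at $t$ from the left, and $t$ is the left end of a rectangle of height $\rho^*$.*

*(iv) The mirror image of (iii) holds.*

*In each case $t\in T_{\rho^*}(Q)$ for every block $Q$ surrounding $(t,y)$. Moreover, $g(t)=\max_y\rho^*(t,y)$ for every $t$.*

**Proof.** By right-continuity, the times at which a rectangle $Q(u)$ surrounds $(t,y)$ form an interval $[0,u^*)$. The heights decrease strictly to $\rho^*$. Each end of $Q(u)$ is a limit of positions of vertical cuts made at or just before time $u$. If the widths tend to zero, this gives (ii).

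Otherwise the areas stay bounded below. The rectangles then lie on one lineage, and $u^*<\infty$. The limit $Q(u^*-)$ has height $\rho^*$ and has no horizontal edge at $y$. If $t$ is one of its ends, we have (iii) or (iv). If not, it surrounds $(t,y)$ and must be cut through that point at time $u^*$. As $y$ is generic, we have (i). In every case the cuts may be taken after any given $u<u^*$, so $t\in T_{\rho^*}(Q(u))$.

It follows that $g(t)\ge\rho^*(t,y)$. Conversely, suppose $g(t)>0$. Choose vertical cuts whose positions tend to $t$ and whose vertical ranges tend to an interval of length $g(t)$. Take generic $y$ inside that interval. These cuts eventually pass through the interior of any block surrounding $(t,y)$, so they are made inside it. Hence $\rho^*(t,y)\ge g(t)$. ∎

**Lemma B.4.** *The function $g$ determines the quadruples $(a_w,c_w,b_w,\rho_w)$ of all vertical cuts, and which of these cuts lie inside which.*

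**Proof.** *Cuts near $w$.* Fix $\epsilon>0$. A cut that is neither $w$ nor inside $w$ lies on the lineage leading to $w$, or in a piece removed from it. Only finitely many horizontally removed pieces have height at least $\epsilon$. By Lemma B.2(a), their vertical cuts of height at least $\epsilon$ stay away from $a_w,c_w,b_w$.

The other vertical cuts have positions outside $(a_w,b_w)$. Those approaching $a_w$ or $b_w$ come from the lineage, or from pieces removed from it, at times approaching that of $w$. Their heights thus have upper limit at most $\rho_w$, and the lineage's own cuts attain this limit. We conclude that $g=\rho_w$ at $a_w,c_w,b_w$, and that:

(∗) A vertical cut of height at least $\epsilon$, with position in $(a_w,b_w)$ and close enough to $a_w$, $c_w$ or $b_w$, is $w$ or lies inside $w$.

*The quadruples.* Call $t$ a *right peak* if $g(t)>0$ and $g\le g(t)$ on some interval $(t,t+\delta)$. Define left peaks symmetrically. By (∗), $a_w$ and $c_w$ are right peaks, and $c_w$ and $b_w$ are left peaks.

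Conversely, apply Lemma B.3 at a peak, with a maximising $y$. A point that is both a left and a right peak falls under (i). These points and their $g$-values are thus exactly the pairs $(c_w,\rho_w)$. A right peak falls under (i) or (iii), so it is the left end of a rectangle of height $g(t)$. By Lemma B.2(b), the right peaks of value $\rho_w$ are exactly $a_w$ and $c_w$. Left peaks give $b_w$ in the same way.

*The nesting.* Write $w\to_\delta w'$ if $\rho_{w'}<\rho_w$ and the extent of $w'$ lies in $[a_w,c_w]$ or $[c_w,b_w]$ and is shorter than that interval by less than $\delta$. We claim that $w'\ne w$ lies inside $w$ if and only if, for every $\delta>0$, a finite $\to_\delta$ chain leads from $w$ to $w'$.

Suppose $w'$ is inside $w$. Width is pure-jump along the lineage between them. We can therefore select finitely many of its vertical cuts, including $w$ and $w'$, so that the rest remove total width below $\delta$. The selected cuts form a chain.

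Suppose instead that chains exist but $w'$ is not inside $w$. Each chain has a first step $w_1\to_\delta w_2$ with $w_2$ not contained in $w$. Since $\rho_{w_2}<\rho_w$, the rectangle $w_2$ is disjoint from $w$. Both $w_2$ and the relevant part of $w_1$ have area at least that of $w'$. The $X_i$ are dense, so all rectangles this large lie on finitely many lineages. Let $\delta\to0$ along a subsequence with fixed lineages and monotone times. The two limiting rectangles have the same extent, contradicting Lemma B.2(c). ∎

### B.2 Part II: Reading the slicing from $\mu$

Let $Q$ be a block, a cut, or a part of a cut. Let $G_Q(t)$ be the sum in (2) over the horizontal cuts that produced $Q$. Given the slicing, $G_Q$ is Gaussian, and each coordinate satisfies
$$
\operatorname{Var}\big(G_Q(t)-G_Q(t')\big)\le2|t-t'|/\rho_Q .\tag{B.2}
$$
We take a continuous version. On a block or a part, branching gives $Z=G_Q+\sqrt{\ell_Q/\rho_Q}\,Z^\circ$, where $Z^\circ$ is an independent copy of $Z$ in rescaled coordinates. For a vertical cut put $z_w=G_w(c_w)$.

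**Lemma B.5 (Independent translations).** *Condition on the slicing, and let $Q_1,\dots,Q_k$ be disjoint blocks. There is a $\sigma$-field $\mathcal G$ such that each $\mu_{Q_i}$ is the translate of a $\mathcal G$-measurable measure by a vector $(0,\xi_i)$. Given $\mathcal G$, the $\xi_i$ are independent Gaussians with fixed non-singular covariances.*

**Proof.** Cuts of every kind are dense in time. So $Q_i$ has a horizontal ancestor $w_i$ that is disjoint from the other blocks, and whose extent contains that of $Q_i$ in its interior. Let $\mathcal G$ be generated by all other bridges and by the increments of each $W_{w_i}$ over the subinterval corresponding to $Q_i$. The value of $W_{w_i}$ at the left end of that subinterval remains a non-singular Gaussian. Multiplied by its coefficient in (2), it is $\xi_i$. ∎

Call the window $[t-h,t+h]\times B(z,h^{2/5})$ *$\eta$-heavy* for $Q$ if its $\mu_Q$-mass is at least $\eta h$.

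**Lemma B.6 (No collisions).** *For any $\eta,\epsilon>0$ and disjoint blocks $Q_1,Q_2,\dots$, the following hold for all sufficiently small dyadic $h$.*

*(a) No window is $\eta$-heavy for all of $Q_1,\dots,Q_4$.*

*(b) No window with $t\in T_\epsilon(Q_1)\cap T_\epsilon(Q_2)$ is $\eta$-heavy for both $Q_1$ and $Q_2$.*

**Proof.** Condition on the slicing, and fix a dyadic interval of length $h$. The windows with $t$ in this interval lie in a strip of mass at most $3h$. Taking a maximal disjoint family of balls shows that the centres $z$ of those heavy for $Q_i$ are covered by $3/\eta$ balls of radius $2h^{2/5}$. These balls move with $\xi_i$. By Lemma B.5, $k$ blocks share a heavy window over the interval with probability $O(h^{2(k-1)/5})$.

For (a), sum over $1/h$ intervals with $k=4$. For (b), sum over the $O(h^{-1/5})$ intervals of Lemma B.2(d) with $k=2$. Both totals are $O(h^{1/5})$, so Borel–Cantelli applies. It suffices to treat rational $\eta$ and $\epsilon$. ∎

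**Lemma B.7 (Narrowing at an end).** *For a uniform point $X=(t,y)$ and any $c>0$,*
$$
P\big(t\le h,\ |Z(X)|>ch^{2/5}\big)=o(h).
$$

**Proof.** Let $\tau$ be the first time the width is at most $h$. Let $A$ be the event that the left end of $Q(\tau)$ is at most $h$. Then $\{t\le h\}\subset A\subset\{t\le2h\}$. Both $A$ and $\tau$ depend only on the vertical cuts of the lineage.

Put $u=\delta\log(1/h)$ with $0<\delta\chi<1/10$. On $A\cap\{\tau>u\}$, the sum of $1-x$ over keep-right cuts up to time $u$ is at most one. By (B.1) this has probability $O(h^2)$. By the law of large numbers, $P(\rho(u)<h^{1/10})\to0$. Independence now gives $P(A,\ \rho(\tau)<h^{1/10})=o(h)$.

On $\{t\le h\}$, given the lineage, each coordinate of $Z(X)$ has variance at most
$$
\frac{2h}{\rho(\tau)}+2V(\tau)\le\frac{2h(1+V')}{\rho(\tau)} .
$$
Here $V'=V(\tau)\rho(\tau)/\ell(\tau)$ is a copy of $V(0)$, independent of the past at $\tau$. By Chebyshev's inequality the required probability is at most $o(h)+2h\,E\min\{1,Ch^{1/10}(1+V')\}=o(h)$. ∎

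Apply Lemma B.7 and (B.2) to a part $Q$ of a vertical cut $w$, with left end $a$. This gives
$$
h^{-1}\mu_Q\big([a,a+h]\times B(G_w(a),h^{2/5})\big)\to\rho_w\tag{B.3}
$$
in probability, and symmetrically at the right end. Cuts can be enumerated by the pairs of actors they separate. By diagonalisation, there is a deterministic sequence of dyadic $h\to0$ along which all these limits hold almost surely. Along that sequence define
$$
F(t,z)=\max_{\pm}\ \liminf_h\ h^{-1}\mu\big(J^\pm_h(t)\times B(z,h^{2/5})\big),
$$
where $J_h^+(t)=[t,t+h]$ and $J_h^-(t)=[t-h,t]$.

**Lemma B.8.** *The upper semicontinuous envelope of $t\mapsto\sup_zF(t,z)$ on $(0,1)$ is $g$. For each vertical cut $w$, the only $z$ with $F(c_w,z)>0$ is $z_w$.*

**Proof.** By (B.3), $F(c_w,z_w)\ge\rho_w$, so the envelope is at least $g$. Since $g$ is upper semicontinuous, the first statement follows once we show $F(t,z)\le g(t)$.

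Fix $t$ and $\eta>0$. For each generic $y$, choose a block surrounding $(t,y)$ with height below $\rho^*(t,y)+\eta$. Finitely many of these cover a set of $y$ of measure at least $1-\eta$. Keep the maximal ones, $Q_1,\dots,Q_k$, which are disjoint. By Lemma B.3, each is of one of two kinds:

* a *thin* block was chosen for a $y$ with $\rho^*(t,y)=0$, and has height below $\eta$;
* a *thick* block has height below $g(t)+\eta$, and $t\in T_\epsilon(Q_i)$ for some $\epsilon>0$.

Consider the mass of $J_h^\pm(t)\times B(z,h^{2/5})$ for small $h$. The uncovered values of $y$ contribute at most $\eta h$. Blocks for which the window is not $(\eta/k)$-heavy contribute at most $\eta h$ in total. By Lemma B.6, the window is $(\eta/k)$-heavy for at most three thin blocks and at most one thick block. So $F(t,z)\le g(t)+6\eta$, and we let $\eta\to0$.

Now let $t=c_w$ and $z\ne z_w$. No cut strictly inside $w$ surrounds a point $(c_w,y)$. By (∗), the only case of Lemma B.3 that can occur is (i), with the cut $w$. A thick block therefore contains $w$, and its rows outside $w$ contribute at most $\eta h$. By (B.3), $w$ itself contributes $o(h)$. Hence $F(c_w,z)\le6\eta$ for every $\eta$. ∎

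**Proof (Proposition 2).** By Lemmas B.8 and B.4, $\mu$ determines every $(a_w,c_w,b_w,\rho_w,z_w)$ and the nesting of the vertical cuts. Call a vertical cut *balanced* if $c_w$ lies in the middle third of its extent. Then $\mu$ determines the family $\mathcal A_\delta$ of maximal balanced cuts of area at most $\delta$.

Balanced cuts arrive on a lineage at a finite positive rate. So a uniform point $X$ lies in exactly one $w'\in\mathcal A_\delta$, cut at a time $u$ that tends to infinity as $\delta\to0$. Given the lineage, each coordinate of $Z(X)-z_{w'}$ has variance at most $2\ell(u-)/\rho(u)+2V(u)$, which tends to zero. Hence $(c_{w'},z_{w'})\to\Phi(X)$ in probability, and almost surely along a deterministic sequence of $\delta$. Along that sequence, by Fubini's theorem and dominated convergence,
$$
\mu_w=\lim_\delta\sum_{w'\in\mathcal A_\delta,\ w'\subset w}\ell_{w'}\rho_{w'}\,\boldsymbol\delta_{(c_{w'},z_{w'})}
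$$
weakly for every $w$, where $\boldsymbol\delta$ denotes a point mass. The right-hand side is determined by $\mu$. ∎

## Appendix C: Proof of Proposition 3

**Proof (Proposition 3).** We first show that $\mu$ is singular with respect to Lebesgue measure. Along the lineage of a uniform point $X$, put $\Psi=\ell^{d/2}\rho^{-1-d/2}$. At integer times $\log\Psi$ is a non-degenerate random walk with mean increment
$$
\frac\chi2\,[\,1-N(2q-1)\,]\le0 .
$$
Its lower limit is $-\infty$. This includes the critical case, since a non-degenerate mean-zero walk oscillates. So the first integer time $\tau$ with $\Psi\le\delta$ is finite, and the blocks $Q(\tau)$ partition the square up to a null set.

To each such block attach the cylinder
$$
[a_Q,b_Q]\times B\big(G_Q(a_Q),\,K\sqrt{\ell_Q/\rho_Q}\big).
$$
Its volume is $CK^d\Psi\,\ell_Q\rho_Q$, so the cylinders have total volume at most $CK^d\delta$.

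By (B.2) and branching, each coordinate of $Z(X)-G_Q(a_Q)$ has conditional variance at most $2(\ell_Q/\rho_Q)(1+V')$, with $V'$ a copy of $V(0)$. The expected $\mu$-mass outside the cylinders is thus at most $E\min\{1,2d(1+V')/K^2\}$, whatever $\delta$ is. Choose $K$ and then $\delta$ to make this mass and the total volume both at most $2^{-j}$. The upper limit over $j$ of the unions of cylinders is a null set that almost surely carries $\mu$.

Now take disjoint blocks $Q_1,Q_2$. Condition on the slicing and on $\mathcal G$ and $\xi_2$ from Lemma B.5. The measure $\mu_{Q_2}\le\mu$ is then fixed, and is carried by a null set $A$. Almost every section $A_t$ is null. The $t$-marginal of $\mu_{Q_1}$ is absolutely continuous and $\xi_1$ has a density, so $\mu_{Q_1}(A)$ has conditional mean zero. Hence $\mu_{Q_1}\perp\mu_{Q_2}$.

At a rational time after $w$ is cut, both $w$ and its complement are countable unions of blocks, up to null sets. So $\mu_w\perp\mu-\mu_w$. ∎

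## Appendix D: Proofs of Propositions 4 and 5

**Proof (Proposition 4).** Given $\Theta$, both $\lambda$ and $r_1$ are uniform. Expanding $H(\lambda,r\mid\Theta)$ in two ways gives
$$
\mathcal E(n,N)=N\,E\log e(v)-H(r_2,\dots,r_N\mid r_1,\Theta).
$$

For the first term, insert $\binom ma\le(m/a)^a(m/(m-a))^{m-a}$ in (1). This gives $e(v)\ge n!\prod_i\ell^{(i)}$, where $\ell^{(i)}$ is $\ell_J$ for actor $i$. (The inequality is a case of the volume bound of Kahn and Kim, 1995.) Hence $E\log e(v)\ge nE\log(n\ell_J)-n$.

For the second term, encode $b=\lceil\log\sigma\rceil$ for each actor, and then its $N-1$ differences $r_j-r_1$. The integer $b$ takes $O(\log n)$ values. Given $b$, each difference is an integer with second moment at most $2e^{2b}$, so its entropy is at most $b+C$. Therefore
$$
H(r_2,\dots,r_N\mid r_1,\Theta)\le n\big[\log\log n+(N-1)E\log\sigma+CN\big].
$$
Combining the two bounds,
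$$
\frac{\mathcal E(n,N)}n\ge E\log(n\ell_J)-(N-1)\,E\log\frac\sigma{n\ell_J}-CN-\log\log n .
$$
Lemma A.1(c) completes the proof. ∎

**Proof (Proposition 5).** Write $\mathcal E_n=\mathcal E(n,N_n)$. Call the maximal subtrees with at most $n/2$ leaves *pieces*. Number them by decreasing size $n_1\ge n_2\ge\cdots$, breaking ties from left to right. Let $\beta_i$ be the number of the piece holding actor $i$.

Condition on $\beta=(\beta_i)$ and on the part of the shape above the pieces. Each piece, with the lists restricted to it, is then a copy of the model on fewer actors. Discarding information can only increase conditional entropy, and $N_n$ is non-decreasing. So
$$
\mathcal E_n\le H(\beta\mid r)+E\sum_b\mathcal E_{n_b}.\tag{D.1}
$$

We show that $H(\beta\mid r)=o(n)$. For fixed $K$, exchangeability gives
$$
H(\beta\mid r)\le K\log n+nH(\beta_1\mid r,\beta_2,\dots,\beta_K).
$$
An actor outside a piece has the same relation to all its members. So if $j$ and $j'$ share a piece, with $j\succ1$ and $j'\not\succ1$, then actor 1 is in that piece. We guess $\beta_1$ by looking for such a pair among actors $2,\dots,K$, using the consensus order in place of $v$.

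In the slicing, any block of actor 1 with area below $1/2$ contains actors $j\succ1\succ j'$. For large $n$ its actors lie in a single piece. A suitable pair therefore exists with probability at least $1-\delta_K-o(1)$, where $\delta_K\to0$ as $K\to\infty$. The estimated relations used are all correct with probability at least $1-KR(n,N_n)$. The guess thus fails with probability $\pi\le\delta_K+o(1)$.

Since $\beta_1\le n/n_{\beta_1}$, Lemma A.1(a) with $x=n/2$ bounds $E\log^2\beta_1$ uniformly in $n$. Encode whether the guess fails and, if it does, encode $\beta_1$ using weights proportional to $b^{-2}$. With $H_2$ the binary entropy, this gives
$$
H(\beta_1\mid r,\beta_2,\dots,\beta_K)\le H_2(\pi)+E\big[\mathbb 1_{\rm fail}\,(1+2\log\beta_1)\big]\le H_2(\pi)+C\sqrt\pi .
$$
Letting $n\to\infty$ and then $K\to\infty$ shows $H(\beta\mid r)=o(n)$.

Finally, fix $\epsilon>0$ and choose $n_0$ so that $H(\beta\mid r)\le\epsilon n$ for $n>n_0$. The pieces have sizes at most $n/2$ and these sum to $n$. Induction in (D.1) gives $\mathcal E_n\le\epsilon n\log_2n+n\log n_0$. As $\epsilon$ is arbitrary, $\mathcal E_n=o(n\log n)$. ∎
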